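\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Non-negativity at the observed times in mixture cure additive hazards models -- cube-root limits and the number of active constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An additive hazards model can assign negative hazards to low-risk individuals. A convenient remedy is to require each individual's hazard to be non-negative at that individual's observed time. This paper finds the limit distribution of the resulting penalized likelihood estimator when the basis for the baseline hazard is fixed and these constraints stay active, as an arbitrarily small approximation error can make them do. With splines and $d$ continuous covariates on a box, the error is of order $n^{-1/(2d+1)}$ and has an explicit non-normal limit. The coverage of Wald intervals adjusted for active constraints then tends to zero. The number of binding constraints remains random. Its limiting generating function is a ratio of two determinants, so it is distributed as a constant plus a sum of independent Bernoulli variables. Imposing non-negativity at all times, over the observed range of each covariate, restores $\sqrt n$ asymptotic normality.
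\end{abstract}

\section{Introduction}
In many survival studies the effect of interest is a difference of hazards, and the additive hazards (AH) model of \citet{Aalen} and \citet{LinYing} estimates it directly. Nothing in the form of this model keeps a hazard non-negative. For example, a patient with favourable covariates may receive a negative fitted hazard around the time when the baseline hazard is lowest.

\citet{LiMa24}, extending \citet{LiMa19} to populations with a cured fraction, deal with this by constrained maximum penalized likelihood (MPL). To obtain finitely many constraints, they require an individual's hazard to be non-negative only at the times recorded for that individual. They observe that constraints can be active, particularly when the knots are poorly placed. For a fixed basis they give a $\sqrt n$ normal approximation whose covariance matrix is projected on the null space of the active constraints, following \citet{Moore} and \citet{Ma21}.

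We ask what the restriction to observed times costs when the constraints remain active as the sample grows. Existing results do not answer this question. Firstly, the theory of constrained estimation treats constraints that are fixed, or are finitely many sample averages; see \citet{Shapiro}, \citet{Geyer} and, recently, \citet{Lee}. The constraints of \citet{Ma21}, and those of \citet{Lu} for Aalen's model, are also fixed. Here every individual contributes a constraint, and the active ones are sample extremes. Secondly, work on discretized or sampled constraints gives error bounds \citep{Still}, bounds the number of constraints that determine the solution \citep{CC}, and relates this number to the chance of violating a new constraint \citep{CG,Cal}. We know of no earlier limit law for this number when it is random.

This paper obtains the joint limit law of the MPL estimator and the number of binding constraints. The main source of error is the position of the few individuals with the lowest hazards, which outweighs the noise in the score. With a spline basis, one continuous covariate is enough to slow the rate to $n^{-1/3}$.

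We would like to acknowledge three borrowed ideas. Passing from sample constraints to a program with Poisson constraints is the method of \citet{Knight} for linear programming estimators. Our limiting constraints form the paraboloid growth process of \citet{SY} and \citet{CSY}, who found the corresponding scaling exponents for random convex hulls. The volume identity (\ref{steiner}) is a version of the Steiner formula for convex functions \citep{CH}.

Section \ref{sec:model} sets out the model. Section \ref{sec:sol} describes the population problem and solves the limiting problem. Section \ref{sec:asym} gives the asymptotic results, and Section \ref{sec:res} verifies their assumptions in a correctly specified semiparametric model. Section \ref{sec:conc} concludes. All proofs are in the Supplementary Materials that follow it.

\section{Model and likelihood function}\label{sec:model}
We use the model of \citet{LiMa24} with time-fixed covariates. Individual $i$ is susceptible with probability $\pi_i=1/\{1+\exp(-z_i^\top\gamma)\}$. A susceptible individual with covariates $w\in\R^d$ has hazard
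\[
h_\eta(t,w)=\psi(t)^\top\theta+w^\top\alpha,\qquad \eta=(\theta,\alpha,\gamma)\in\R^p,
\]
where $\psi$ is a fixed vector of non-negative basis functions. Let $H_\eta$ be the cumulative hazard and $S_i(t)=\exp\{-H_\eta(t,w_i)\}$.

The survival time is recorded as an interval $(t_i^L,t_i^R)$. We put $\delta_i=1$ for an exact event time ($t_i^L=t_i^R$) and $\delta_i=0$ otherwise, and write $\tilde t_i$ for the largest finite endpoint. The log-likelihood contribution is
\[
\ell_i(\eta)=\begin{cases}
\log\{\pi_i h_\eta(\tilde t_i,w_i)S_i(\tilde t_i)\}&\text{if }\delta_i=1,\\
\log\{1-\pi_i+\pi_iS_i(t_i^L)\}&\text{if }t_i^R=\infty,\\
\log[\pi_i\{S_i(t_i^L)-S_i(t_i^R)\}]&\text{otherwise,}
\end{cases}
\]
where the logarithm of a non-positive number is $-\infty$. Define the constraint row $a_i=(\psi(\tilde t_i),w_i,0)\in\R^p$. Then $h_\eta(\tilde t_i,w_i)=a_i^\top\eta$, and we write $\ell_i(\eta)=\delta_i\log(a_i^\top\eta)+g_i(\eta)$.

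Let $\Theta\subset\{\eta:\theta\ge0\}$ be compact. The MPL estimator $\widehat\eta$ is any measurable maximizer over $\Theta$ of
\begin{equation}\label{mpl}
\Phi(\eta)=\sum_{i=1}^n\ell_i(\eta)-\omega\,\theta^\top R\theta
\quad\text{subject to}\quad a_i^\top\eta\ge0,\quad i=1,\dots,n.
\end{equation}
Here $R$ is a fixed positive semidefinite matrix, and $\omega\ge0$ may depend on the data. We omit the index $i$ for a generic individual.

\section{Constrained optimal solution}\label{sec:sol}
\subsection{The population problem}
Let $\mathcal S$ be the support of $a$, and let $\mathcal F=\{\eta\in\Theta:a^\top\eta\ge0\text{ for all }a\in\mathcal S\}$. We do not assume that the true baseline hazard lies in the span of $\psi$.

\begin{description}
\item[A1.] The observations are independent and identically distributed. The covariates, finite endpoints and basis functions are bounded. The function $E\ell(\eta)$ has a unique maximizer $\eta^*$ over $\mathcal F$, which is interior to $\Theta$. At $\eta^*$, the probabilities $S_i(t_i^L)-S_i(t_i^R)$ of left- and interval-censored observations are bounded away from zero.

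\item[A2.] The hazard $h^*=a^\top\eta^*$ vanishes on $\mathcal S$ at exactly $r\ge1$ \emph{contact points} $a_1^*,\dots,a_r^*$, which are linearly independent. Let the $q=p-r$ columns of $U$ be an orthonormal basis of their orthogonal complement. On the event that $a$ lies in a sufficiently small neighbourhood of $a_j^*$, there are random variables $X\in\R^k$ and $Y\ge0$ such that, uniformly as $a\to a_j^*$,
\[
h^*=\{1+o(1)\}(\tfrac12|X|^2+Y),\qquad U^\top a=-B_j^\top X+o(\sqrt{h^*}).
\]
The law of $(X,Y)$ restricted to this event has density $\{c_j+o(1)\}y^{\kappa-1}$ as $(x,y)\to0$. Here $B_j$ is a $k\times q$ matrix, $c_j>0$, $k\ge1$, $\kappa>0$ and $D=k+2\kappa>2$.

\item[A3.] We have $E\nabla\ell(\eta^*)=-\sum_j\lambda_ja_j^*$ with every $\lambda_j>0$, and $A=-E\{U^\top\nabla^2\ell(\eta^*)U\}$ is positive definite.
\end{description}

By A1, the first three derivatives of $g_i$ are uniformly bounded near $\eta^*$. By A2 and compactness,
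\begin{equation}\label{bounds}
P(h^*\le s)=O(s^{D/2}),\qquad E(1/h^*)<\infty,\qquad |U^\top a|^2\le\text{const}\cdot h^*\ \text{ on }\mathcal S.
\end{equation}
The expectations in A3 are therefore finite. Positive multipliers $\lambda_j$ express that the constraints stay active. The local conditions in A2 hold in the following two designs.

\medskip\noindent\textbf{Design I (splines, covariates on a box).} Suppose $\psi$ is $C^2$, the support of $(\tilde t,w)$ is $[0,\tau]$ times a box, and no component of $\alpha^*$ is zero. Then $w^\top\alpha^*$ is smallest at one corner $w^*$. Suppose $h_{\eta^*}(\cdot,w^*)$ vanishes only at interior points $t_1^*,\dots,t_r^*$, with second derivatives $h_j''>0$, and that $(\tilde t,w)$ has a continuous positive density on its support near each $(t_j^*,w^*)$. Put $\dot a_j=(\psi'(t_j^*),0,0)$. Taylor expansion gives the conditions with
\[
X=\sqrt{h_j''}\,(t_j^*-\tilde t),\quad Y=(w-w^*)^\top\alpha^*,\quad B_j=\dot a_j^\top U/\sqrt{h_j''},
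\]
so that $k=1$, $\kappa=d$ and $D=2d+1$.

\medskip\noindent\textbf{Design II (indicator basis, curved covariate support).} Suppose $d\ge2$, $\alpha^*\ne0$, and given the bin containing $\tilde t$, the vector $w$ has a continuous positive density on a convex body with $C^2$ boundary of positive curvature. Near the minimizer $w^*$ of $w^\top\alpha^*$, write the points of the body as $w^*+s+\{\chi(s)+Y\}\alpha^*/|\alpha^*|^2$, where $s\perp\alpha^*$, $Y\ge0$ and $\chi$ describes the boundary. Taking $X=\nabla^2\chi(0)^{1/2}s$ gives $k=d-1$, $\kappa=1$ and $D=d+1$.

\subsection{The limiting problem}
Let $\Pi_1,\dots,\Pi_r$ be independent Poisson processes on $\R^k\times(0,\infty)$ with intensities $c_jy^{\kappa-1}dx\,dy$. Consider the following program in $(v,b)\in\R^q\times\R^r$:
\begin{equation}\label{limit}
\begin{aligned}
&\text{minimize}&&Q(v,b)=\tfrac12v^\top Av+\lambda^\top b\\
&\text{subject to}&&b_j+\tfrac12|x|^2+y-x^\top B_jv\ge0,\quad (x,y)\in\Pi_j,\quad j=1,\dots,r.
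\end{aligned}
\end{equation}
Put $C_j=\lambda_jB_j^\top B_j$ and $C=\sum_jC_j$. The matrix $C$ is the curvature of the boundary of $\mathcal F$, weighted by the multipliers.

\begin{theorem}\label{th:limit}
Almost surely, (\ref{limit}) has a unique solution, and its active constraints have linearly independent gradients and positive multipliers. Let $V$ be the $v$-part of the solution, $K_j$ the number of active constraints from $\Pi_j$, and $K=(K_1,\dots,K_r)$.
\begin{enumerate}
\item For all $s_1,\dots,s_r>0$,
\begin{equation}\label{det}
E\prod_{j=1}^rs_j^{K_j-1}=\frac{\det(A+\sum_js_jC_j)}{\det(A+C)}.
\end{equation}
Hence $\sum_jK_j-r$ is distributed as a sum of independent Bernoulli variables whose success probabilities are the eigenvalues of $(A+C)^{-1}C$.
\item The law of $V$ is symmetric, and $P(|V|>t)=O\{\exp(-ct^D)\}$ for some $c>0$. If $e\in\R^p$ satisfies
\begin{equation}\label{nondeg}
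CA^{-1}U^\top e\ne0,
\end{equation}
then $e^\top UV$ has no atoms and is not normal. Otherwise $e^\top UV=0$.
\item If $k=1$, then $V=-(A+C)^{-1}\sum_j\lambda_jB_j^\top T_j$, where $T_1,\dots,T_r,K$ are independent and
\[
T_j\overset{d}{=}(\mathcal E/\bar c_j)^{1/D}\mathcal B,\qquad
\bar c_j=\frac{c_j}{2^\kappa\kappa}\int_{-1}^1(1-x^2)^\kappa dx.
\]
Here $\mathcal E$ is standard exponential, and $\mathcal B$ is independent of it with density proportional to $(1-x^2)^{\kappa-1}$ on $(-1,1)$.
\end{enumerate}
\end{theorem}
\noindent Proof: This is given in Section \ref{s1}.

\medskip
Note that (\ref{det}) involves neither $c_j$ nor $\kappa$. It depends only on how the curvature of the constraint set compares with that of the log-likelihood.

\section{Asymptotic properties of the MPL estimators}\label{sec:asym}
An individual with an exact event time cannot have an active constraint, because $\log(a_i^\top\eta)$ acts as a barrier. Such an individual can still hold the solution in place. We therefore call individual $i$ \emph{binding} if $a_i^\top\widehat\eta\le(\log n)/n$. Let $K_{nj}$ be the number of binding individuals whose nearest contact point is $a_j^*$.

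\begin{theorem}\label{th:main}
Let A1--A3 hold and $\omega=o_p(n^{1-1/D})$. Then
\[
\big(n^{1/D}(\widehat\eta-\eta^*),\,K_{n1},\dots,K_{nr}\big)\overset{d}{\longrightarrow}(UV,\,K_1,\dots,K_r).
\]
With probability tending to one, the active constraints in (\ref{mpl}) are exactly those of the binding individuals with $\delta_i=0$.
\end{theorem}
\noindent Proof: This is given in Section \ref{s2}.

\medskip
In particular, when no event time is observed exactly, (\ref{det}) gives the limit law of the number of active constraints.

We turn to inference. The covariance estimate of \citet{LiMa24}, written with the negative Hessian, is
\[
\widehat W=\widehat U\{-\widehat U^\top\nabla^2\Phi(\widehat\eta)\widehat U\}^{-1}\widehat U^\top,
\]
where $\widehat U$ is an orthonormal basis of the null space of the active rows. An alternative is the sample splitting interval of \citet{HulC}, which needs no knowledge of the rate.

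\begin{corollary}\label{cor}
Let the conditions of Theorem \ref{th:main} hold, and let $e$ satisfy (\ref{nondeg}).
\begin{enumerate}
\item We have $\widehat W=O_p(1/n)$. At any fixed nominal level, the Wald interval based on $e^\top\widehat\eta$ and $\widehat W$ covers $e^\top\eta^*$, or any other fixed number, with probability tending to zero.
\item Fix $l\ge2$ and compute $e^\top\widehat\eta$ on each of $l$ disjoint subsamples of size $\lfloor n/l\rfloor$. The range of these estimates covers $e^\top\eta^*$ with probability tending to $1-2^{1-l}$.
\end{enumerate}
\end{corollary}
\noindent Proof: This is given in Section \ref{s2}.

\medskip
In Design I the slow rate can be avoided. Let $\widetilde\eta$ maximize $\Phi$ over $\Theta$ subject to $h_\eta(t,w)\ge0$ for all $t\in[0,\tau]$ and all $w$ in the smallest box containing $w_1,\dots,w_n$. For $d=1$ this simply requires every individual's hazard to be non-negative at all times.

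\begin{theorem}\label{th:repair}
In Design I, let A1--A3 hold and $\omega=o_p(\sqrt n)$. Put $\Sigma=\operatorname{var}\{U^\top\nabla\ell(\eta^*)\}$. Then
\[
\sqrt n(\widetilde\eta-\eta^*)\overset{d}{\longrightarrow}N\big(0,\;U(A+C)^{-1}\Sigma(A+C)^{-1}U^\top\big).
\]
\end{theorem}
\noindent Proof: This is given in Section \ref{s2}.

\medskip
This covariance matrix has the form familiar for fixed smooth constraints \citep{Shapiro}. Since $\widehat\eta$ and $\widetilde\eta$ have the same target, the loss of rate is due entirely to where the constraints are imposed.

\section{Results for a spline example}\label{sec:res}
In Design I with $d=r=1$, let $f^*$ be the density of $(\tilde t,w)$ at $(t_1^*,w^*)$. Then $c_1=f^*/(|\alpha^*|\sqrt{h_1''})$, and Theorems \ref{th:limit} and \ref{th:main} give
\[
n^{1/3}(\widehat\eta-\eta^*)\overset{d}{\longrightarrow}
\lambda_1\Big(\frac{3|\alpha^*|\,\mathcal E}{2f^*h_1''}\Big)^{1/3}\mathcal B\;U(A+C)^{-1}U^\top\dot a_1,
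\]
with $\mathcal B$ uniform on $(-1,1)$. In the limit there are either one or two binding individuals, and the odds of two are $\lambda_1\dot a_1^\top UA^{-1}U^\top\dot a_1/h_1''$.

It remains to show that our assumptions can hold when the semiparametric model is correct. Let $w$ be uniform on $[0,1]^d$ and $z=1$. Let $\psi$ consist of cubic M-splines on $[0,1]$ with any fixed distinct interior knots. Define $\eta_0$ by an arbitrary $\gamma_0$ and
\[
h_{\eta_0}(t,w)=1+(t-\tfrac12)^2-(w_1+\dots+w_d)/d,
\]
where subscripts on $w$ now denote coordinates. The B-spline coefficients of this baseline are at least $3/4$, so we may take any $\Theta$ with $\eta_0$ in its interior. Event times are right-censored by a conditionally independent time in $[0,1]$, whose density $f_{\rm cen}(t\mid w)$ is continuous and positive on $[0,1]^{d+1}$.

\begin{theorem}\label{th:ex}
There is a smooth function $\varphi$ such that, for all sufficiently small $\sigma>0$, the hazard $h_{\eta_0}(t,w)+\sigma\varphi(t)$ is strictly positive, and the mixture cure AH model with this hazard and incidence parameter $\gamma_0$ satisfies A1--A3 in Design I with $r=1$. For $f_{\rm cen}$ in an open dense set, in the uniform norm, and small $\sigma$, condition (\ref{nondeg}) also holds for every component of $\alpha$.
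\end{theorem}
\noindent Proof: This is given in Section \ref{s3}.

\medskip
Thus an arbitrarily small spline approximation error can give every estimated hazard difference the exact rate $n^{-1/(2d+1)}$.

\section{Conclusion}\label{sec:conc}
Imposing non-negativity only at the observed times makes the constraints of an AH model a random sample. When they stay active, this sampling determines the rate and the limit law of the MPL estimator, and the number of binding individuals follows (\ref{det}). For splines and covariates on a box, imposing the constraints at all times on the observed box recovers the $\sqrt n$ rate.

Our results concern a fixed basis, time-fixed covariates and the best feasible approximation $\eta^*$, with the constraints $\theta\ge0$ inactive. They do not cover an exactly correct basis, for which the expected score and the multipliers vanish in both designs. When the multipliers are small, a large sample may be needed before the non-normal term dominates.

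\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Materials}

\section{Proof of Theorem \ref{th:limit}}\label{s1}
We use the multivariate Mecke formula \citep[Theorem 4.4]{LP}. For a Poisson process $\Pi$ with intensity $\nu$ and measurable $J\ge0$, the expected sum of $J(x_1,\dots,x_l,\Pi)$ over tuples of distinct points of $\Pi$ is $\int EJ(x_1,\dots,x_l,\Pi\cup\{x_1,\dots,x_l\})\,d\nu^l$. In particular, almost surely no finite configuration taken from our processes lies in a prescribed Lebesgue null set.

\paragraph{Existence and linear independence.} Put $G=A+C$ and
\[
Z_j(u)=\min_{(x,y)\in\Pi_j}\{\tfrac12|x-u|^2+y\},\qquad
\phi_j(u)=\tfrac12|u|^2-Z_j(u)=\max_{(x,y)\in\Pi_j}\{x^\top u-\tfrac12|x|^2-y\}.
\]
Then $P\{Z_j(u)>z\}=\exp\{-\Lambda_j(z)\}$, where $\Lambda_j(z)$ is a positive multiple of $z^{D/2}$. For $k=1$ it equals $\bar c_j(2z)^{D/2}$. The function $\sqrt{2Z_j}$ is 1-Lipschitz, being the distance from $(u,0)$ to the set of points $(x,\sqrt{2y})$. The Borel--Cantelli lemma on the integer lattice therefore gives $Z_j(u)=O(|u|)$ almost surely as $|u|\to\infty$.

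Locally, $\phi_j$ is a maximum of finitely many affine functions. Its subdifferential $\partial\phi_j(u)$ is the convex hull of the maximizing $x$, and lies within $\sqrt{2Z_j(u)}=o(|u|)$ of $u$. Substituting $b_j=\phi_j(B_jv)$ reduces (\ref{limit}) to minimizing the strongly convex function
\begin{equation}\label{F}
F(v)=\tfrac12v^\top Av+\sum_j\lambda_j\phi_j(B_jv)=\tfrac12v^\top Gv-\sum_j\lambda_jZ_j(B_jv).
\end{equation}
So the solution exists and is unique, and $K_j\ge1$.

The gradient of a constraint depends only on $j$ and $x$. If constraints with linearly dependent gradients have a common zero, their constants $\frac12|x|^2+y$ satisfy a non-trivial linear relation. For given $x$'s this confines the $y$'s to a null set. Hence, almost surely, the constraints vanishing at any point $(v,b)$ have independent gradients.

\paragraph{Part 1.} For $\xi\in\R^q$ and $s\in(0,\infty)^r$, let $V_s(\xi)$ minimize $\frac12v^\top Av-\xi^\top v+\sum_js_j\lambda_j\phi_j(B_jv)$. Thus
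\begin{equation}\label{kkt}
V_s(\xi)=v\iff\xi\in Av+\sum_js_j\lambda_jB_j^\top\partial\phi_j(B_jv).
\end{equation}
Write $V_1$ when all $s_j=1$, and let $K_j(\xi)$ count the maximizing points of $\Pi_j$ at $B_jV_1(\xi)$. Translating $v$ by $-G^{-1}\xi$, and the $x$-coordinates of $\Pi_j$ by $-B_jG^{-1}\xi$, turns the problem for $V_1(\xi)$ into that for $V_1(0)$. This preserves the active points, their multipliers and the law of $\Pi_j$. So the law of the counts and multipliers does not depend on $\xi$.

Partition $\R^q$ into the countably many cells on which all $r$ sets of maximizing points are constant. Consider a cell $\Omega$ where these sets have sizes $m_1,\dots,m_r$. By linear independence, $P_j=\lambda_jB_j^\top\partial\phi_j(B_jv)$ is a simplex of dimension $m_j-1$, and the direction spaces $L_j$ of these simplices form a direct sum $L$. The cell lies in a translate of $L^\perp$. Since $A$ is positive definite,
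\[
\R^q=AL^\perp\oplus L_1\oplus\dots\oplus L_r.
\]
For a bounded Borel set $\Xi$, (\ref{kkt}) gives $V_s^{-1}(\Xi\cap\Omega)=A(\Xi\cap\Omega)+\sum_js_jP_j$. This is a product set in the above decomposition, so its volume is $\prod_js_j^{m_j-1}$ times the volume of $V_1^{-1}(\Xi\cap\Omega)$. Summing over cells,
\begin{equation}\label{steiner}
\vol V_s^{-1}(\Xi)=\int_{V_1^{-1}(\Xi)}\prod_js_j^{K_j(\xi)-1}d\xi.
\end{equation}

Let $G_s=A+\sum_js_jC_j$. The right side of (\ref{kkt}) is locally bounded in $v$ and lies within $o(|v|)$ of $G_sv$. Take $\Xi=G^{-1}\mathbb B_t$, where $\mathbb B_t$ is the ball of radius $t\to\infty$. Then $V_s^{-1}(\Xi)$ lies between two sets $\{1\pm o(1)\}G_sG^{-1}\mathbb B_t$, and $V_1^{-1}(\Xi)$ lies between two sets $\{1\pm o(1)\}\mathbb B_t$. The integrand in (\ref{steiner}) is bounded because $\sum_jK_j(\xi)\le p$. Hence, almost surely,
\[
\frac1{\vol\mathbb B_t}\int_{\mathbb B_t}\prod_js_j^{K_j(\xi)-1}d\xi\longrightarrow\frac{\det G_s}{\det G}.
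\]
The left side has expectation $E\prod_js_j^{K_j-1}$ for every $t$, and bounded convergence proves (\ref{det}). When all $s_j$ equal $s$, the ratio is $\prod_l(1-\varrho_l+s\varrho_l)$, where $\varrho_l\in[0,1)$ are the eigenvalues of $G^{-1}C$.

The multipliers are $\lambda_j$ times barycentric coordinates in $P_j$. The values of $\xi$ at which one vanishes therefore lie in countably many hyperplanes. By Fubini's theorem and invariance in $\xi$, all multipliers at $\xi=0$ are almost surely positive.

\paragraph{Part 2.} Symmetry follows from the reflection $x\mapsto-x$. If $|V|>t$, convexity gives a $v$ with $|v|=t$ and $F(v)\le F(0)\le0$. By (\ref{F}), $\sqrt{2Z_j(B_jv)}\ge c_0t$ for some $j$, with a fixed $c_0>0$. By the Lipschitz property, the same holds with $c_0t/2$ at a point of a deterministic net of the sphere whose size does not depend on $t$. A union bound gives the tail estimate. As $D>2$, it excludes a non-degenerate normal law.

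Put $e'=A^{-1}U^\top e$. If $Ce'=0$, then every $B_je'=0$, and (\ref{kkt}) gives $e^\top UV=0$. Otherwise let $v^0=A^{-1}Ce'$ and $x_j^0=-B_je'$, so that
\[
Av^0+\sum_j\lambda_jB_j^\top x_j^0=0,\qquad e^\top Uv^0=e'^\top Ce'>0.
\]
Use the coordinates $(x,z)\in\R^k\times\R$ with $z=\frac12|x|^2+y$, and consider (\ref{limit}) for a configuration with given positive finite numbers of points of each label $j$. The map
\[
(x,z)\mapsto(x+sx_j^0,\;z+sx^\top B_jv^0),\qquad s\in\R,
\]
preserves Lebesgue measure. The new value of $F$ at $v+sv^0$ equals the old value at $v$ plus a constant, so the solution moves by $sv^0$. The sets of configurations on which $e^\top UV$ takes the different real values are thus disjoint and of equal measure. By $\sigma$-finiteness each is null. Since $V$ is the solution for its finite active configuration, $e^\top UV$ has no atoms.

\paragraph{Part 3.} For $k=1$, linear independence gives $K_j\le2$. Let $\bar x_j$ be the multiplier-weighted mean of the active $x$'s from $\Pi_j$, and put $T_j=\bar x_j-B_jV$. Then (\ref{kkt}) reads $GV=-\sum_j\lambda_jB_j^\top T_j$.

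Fix the set $I=\{j:K_j=2\}$ and parametrize the active configuration as follows. For $j\notin I$, write its point as $(u_j,y)$ and put $z_j=T_j^2/2+y$. For $j\in I$, write its two points as
\[
(u_j+s,\;z_j-s^2/2),\qquad(u_j+s',\;z_j-s'^2/2),\qquad s<s'.
\]
The latter change of variables has Jacobian $s'-s$. The optimality conditions say that $u_j=B_jV+T_j$ for $j\notin I$, and that $u_j=B_jV$ and $s<T_j<s'$ for $j\in I$. Hence $(u_1,\dots,u_r)=M_IT$ for a constant matrix $M_I$. If $M_I$ is singular, this case has probability zero. The probability that no other point violates the solution is $\prod_j\exp\{-\Lambda_j(z_j)\}$.

By the Mecke formula, the joint density of $(I,T)$ is $|\det M_I|$ times a product over $j$. Put $\nu_z(s)=c_j(z-s^2/2)^{\kappa-1}1\{s^2<2z\}$. The factor for $j\notin I$ is
\begin{equation}\label{Tdens}
\int_0^\infty\nu_z(T_j)\exp\{-\Lambda_j(z)\}\,dz.
\end{equation}
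For $j\in I$, the term $\nu_z(T_j)$ is replaced by
\[
\iint_{s<T_j<s'}(s'-s)\nu_z(s)\nu_z(s')\,ds\,ds'
=\int\nu_z(s)\,ds\int_{T_j}^\infty s\nu_z(s)\,ds
=\Lambda_j'(z)\,\frac{c_j}{\kappa}(z-T_j^2/2)_+^\kappa,
\]
where we used $\int s\nu_z(s)ds=0$. Integration by parts in $z$ shows that this factor also equals (\ref{Tdens}). So $I,T_1,\dots,T_r$ are independent, and $T_j$ has density (\ref{Tdens}). The substitution $\mathcal E=\Lambda_j(z)$, $\mathcal B=T_j/\sqrt{2z}$ gives the stated representation. \qed

\section{Proofs for Section \ref{sec:asym}}\label{s2}
We treat the two estimators together. Let $\check\eta=\widehat\eta$ and $\eps=n^{-1/D}$, or $\check\eta=\widetilde\eta$ and $\eps=n^{-1/2}$. In both cases $n\eps^2\ge1$ and $\omega=o_p(n\eps)$, and the constraint rows form a subset of $\mathcal S$ containing every $a_i$.

Moreover, near each $a_j^*$ there is a constraint row with $h^*=O_p(\eps^2)$. For $\widehat\eta$ this holds because, by A2, the number of rows near $a_j^*$ with $h^*\le z\eps^2$ is asymptotically Poisson with mean $\Lambda_j(z)$. For $\widetilde\eta$, the corner $\widehat w$ of the observed box that corresponds to $w^*$ satisfies $\widehat w=w^*+O_p(1/n)$, and we use the row $(\psi(t_j^*),\widehat w,0)$.

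Choose a $p\times r$ matrix $N$ with $a_j^{*\top}Nb=b_j$ for all $b$. Let $\Pn$ denote the sample average and $\rho(x)=x-\log(1+x)\ge0$. Put $\xi_n=\sqrt n\,\Pn U^\top\nabla\ell(\eta^*)$, which converges in law to $N(0,\Sigma)$ by (\ref{bounds}) and A3. For small $\Delta=Uu+N\beta$, the law of large numbers for the score gives
\begin{equation}\label{exp}
\begin{aligned}
-\frac{\Phi(\eta^*+\Delta)-\Phi(\eta^*)}n={}&\{\lambda+o_p(1)\}^\top\beta-n^{-1/2}\xi_n^\top u+\Pn\delta\rho(a^\top\Delta/h^*)\\
&-\tfrac12\Delta^\top E\nabla^2g(\eta^*)\Delta+r_n(\Delta).
\end{aligned}
\end{equation}
The first $o_p(1)$ does not depend on $\Delta$. The remainder includes the penalty and satisfies $r_n(0)=0$ and $|\nabla r_n(\Delta)|\le o_p(\eps)+o_p(1)|\Delta|+O(|\Delta|^2)$.

Define $\Gamma_s=E\{\delta1(h^*>s)aa^\top/h^{*2}-\nabla^2g(\eta^*)\}$. Since $U^\top\Gamma_sU\to A$ as $s\downarrow0$, we can fix $s_0>0$ with $U^\top\Gamma_{s_0}U$ positive definite.

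\begin{lemma}\label{lem:rate}
If $\check\eta-\eta^*=Uu+N\beta$, then $u=O_p(\eps)$ and $\beta=O_p(\eps^2)$.
\end{lemma}
\begin{proof}
Redefine $\ell_i(\eta)$ as $-\infty$ when $a_i^\top\eta<0$. This criterion is upper semicontinuous and bounded above on the compact set $\Theta$. Its expectation is $-\infty$ outside $\mathcal F$ and is uniquely maximized at $\eta^*$. Its sample average at $\check\eta$ is at least that at $\eta^*$ minus $o_p(1)$. These are the conditions of Wald's consistency theorem \citep[Theorem 5.14]{vdV}, so $\check\eta\to\eta^*$ in probability.

In (\ref{exp}), discard the non-negative $\rho$ terms with $h^*\le s_0$ and expand the others. As $\eta^*$ is feasible, for some $c>0$ and with probability tending to one,
\[
0\ge\lambda^\top\beta+c|u|^2-O_p(\eps)|u|-o_p(1)|\beta|.
\]
Feasibility at the row near $a_j^*$ with $h^*=O_p(\eps^2)$, together with (\ref{bounds}), gives
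\[
\beta_j\ge-O_p(\eps^2)-O_p(\eps)|u|-o_p(1)|\beta|.
\]
Now $\lambda^\top\beta=\sum_j\lambda_j|\beta_j|-2\sum_j\lambda_j\max(-\beta_j,0)$ with all $\lambda_j>0$. Hence $|u|^2+|\beta|\le O_p(\eps^2)+O_p(\eps)|u|$, which proves the lemma.
\end{proof}

From now on write $\eta=\eta^*+\eps Uv+\eps^2Nb$, $\zeta=(v,b)$ and $f_{ni}(\zeta)=\eps^{-2}a_i^\top\eta$. Fix $M$. By (\ref{bounds}), there is an $M'$ such that $|a^\top(\eta-\eta^*)|\le h^*/2$ whenever $|\zeta|\le M$ and $h^*>M'\eps^2$. Enlarge $M'$ so that the constraints of (\ref{limit}) with $\frac12|x|^2+y>M'$ also hold strictly on this ball. Call individual $i$ \emph{near} if $h_i^*\le M'\eps^2$.

\begin{lemma}\label{lem:exp}
For feasible $\zeta$ with $|\zeta|\le M$,
\begin{equation}\label{local}
-\frac{\Phi(\eta)-\Phi(\eta^*)}{n\eps^2}=Q_n(\zeta)+\frac1{n\eps^2}\sum_{i\ \mathrm{near}}\delta_i\rho\Big(\frac{f_{ni}(\zeta)}{f_{ni}(0)}-1\Big),
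\end{equation}
where $Q_n(\zeta)-Q(\zeta)+(n\eps^2)^{-1/2}\xi_n^\top v$ and its gradient tend to zero in probability, uniformly on the whole ball.
\end{lemma}
\begin{proof}
By (\ref{exp}), only the $\rho$ terms of the individuals who are not near need attention. Put $m_\eps=(U^\top a,\eps N^\top a)/h^*$. After division by $\eps^2$, these terms vanish at $\zeta=0$ and have gradient
\[
\Pn\Big\{\delta1(h^*>M'\eps^2)\frac{m_\eps m_\eps^\top\zeta}{1+\eps m_\eps^\top\zeta}\Big\}.
\]
On $\{h^*>M'\eps^2\}$ the denominator is at least $1/2$ and $|m_\eps|^2\le\text{const}/h^*$, which is integrable. For each observation the integrand tends to $\delta m_0m_0^\top\zeta$, uniformly on the ball. By dominated convergence and the law of large numbers, the gradient tends uniformly in probability to $E(\delta m_0m_0^\top)\zeta$. Together with the term in $\nabla^2g$, this gives the gradient of $\frac12v^\top Av$.
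\end{proof}

\paragraph{Proof of Theorem \ref{th:main}.} Here $n\eps^D=1$ and $n\eps^2/\log n\to\infty$. Near $a_j^*$, $n$ times the density of $(X/\eps,Y/\eps^2)$ is $\{c_j+o(1)\}y^{\kappa-1}$ on bounded sets. By A2, the finite collection of affine functions $f_{ni}$ of near individuals, labelled by $j$, therefore converges in law to the collection of constraints $f_i$ of (\ref{limit}) with $\frac12|x|^2+y\le M'$. Each $f_i(0)$ is positive. By Skorokhod's representation, we may assume that this convergence and the convergence $Q_n\to Q$ in $C^1$ hold almost surely.

Suppose the solution $\zeta^\circ$ of (\ref{limit}) has $|\zeta^\circ|<M$. Let $\zeta_n$ be any feasible minimizer of (\ref{local}) on the ball. Adding a small $s>0$ to each $b$-coordinate of $\zeta^\circ$ gives a strictly feasible point, at which the last term of (\ref{local}) tends to zero. Since $\rho\ge0$, any limit point of $\zeta_n$ is feasible for (\ref{limit}) and has objective at most $Q(\zeta^\circ)+s\sum_j\lambda_j$. Letting $s\downarrow0$ shows that $\zeta_n\to\zeta^\circ$.

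The constraints are affine, so for large $n$ the Karush--Kuhn--Tucker conditions hold in the form
\[
\nabla Q_n(\zeta_n)+\frac1{n\eps^2}\sum_{i\ \mathrm{near}}\frac{\delta_i\nabla f_{ni}}{f_{ni}(0)}=\sum_{i\ \mathrm{near}}\mu_{ni}\nabla f_{ni}.
\]
Here $\mu_{ni}$ is the Lagrange multiplier if $\delta_i=0$, and $\mu_{ni}=1/\{n\eps^2f_{ni}(\zeta_n)\}$ if $\delta_i=1$. The left side tends to $\nabla Q(\zeta^\circ)$.

If $f_i(\zeta^\circ)>0$, then $\mu_{ni}\to0$ and the fitted hazard is of order $\eps^2$, so individual $i$ is not binding. Individuals who are not near have fitted hazards above $M'\eps^2/2$ and are not binding either. By the linear independence in Theorem \ref{th:limit}, the remaining $\mu_{ni}$ converge to the positive multipliers of (\ref{limit}). Each of these individuals has fitted hazard exactly zero if $\delta_i=0$, and $1/(n\mu_{ni})$ if $\delta_i=1$. They are therefore precisely the binding individuals for large $n$.

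Finally let $M\to\infty$. By Lemma \ref{lem:rate}, the probability that $\widehat\eta$ or $\zeta^\circ$ falls outside the ball becomes arbitrarily small. \qed

\paragraph{Proof of Corollary \ref{cor}.} With probability tending to one there is, for each $j$, a binding individual $i_j$ with $a_{i_j}=a_j^*+o_p(1)$ who has either an active constraint or an exact event time. Uniformly over unit vectors $u$ orthogonal to the active rows,
\[
-\frac1nu^\top\nabla^2\Phi(\widehat\eta)u\ge u^\top\Gamma_{s_0}u+\frac n{\log^2n}\sum_j(a_{i_j}^\top u)^2-o_p(1).
\]
Indeed, the $j$th term is zero for an active row, and otherwise is supplied by $\log(a_{i_j}^\top\eta)$. Since $U^\top\Gamma_{s_0}U$ is positive definite, so is $\Gamma_{s_0}+c\sum_ja_j^*a_j^{*\top}$ for a large fixed $c$. Replacing $n/\log^2n$ by $c$ bounds the right side away from zero. Hence $\widehat W=O_p(1/n)$.

The Wald interval thus has length $o_p(n^{-1/D})$, and part 1 follows because $e^\top UV$ has no atoms. As $e^\top UV$ is also symmetric, each of the $l$ independent estimates falls on either side of $e^\top\eta^*$ with limiting probability $1/2$. This gives part 2. \qed

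\paragraph{Proof of Theorem \ref{th:repair}.} Now $n\eps^2=1$. By (\ref{bounds}), the probability that anyone is near is $O(n^{1-D/2})\to0$. So (\ref{local}) equals $Q(\zeta)-\xi_n^\top v+o_p(1)$, uniformly on bounded sets.

On such sets the signs of $\alpha$ are eventually those of $\alpha^*$, and only constraints with $w=\widehat w$ and $t$ near some $t_j^*$ matter. Put $Y_n=n(\widehat w-w^*)^\top\alpha^*=O_p(1)$ and $t=t_j^*-\eps x/\sqrt{h_j''}$. The local minimum over $t$ occurs at bounded $x$, where
\[
\eps^{-2}h_\eta(t,\widehat w)=b_j+\tfrac12x^2-xB_jv+Y_n+o_p(1).
\]
The constraints therefore read $b_j\ge\frac12(B_jv)^2-Y_n+o_p(1)$, uniformly on bounded sets.

Let $\widetilde v$ be the $v$-coordinate of $\widetilde\eta$. By Lemma \ref{lem:rate}, the objective at $\widetilde\eta$ is at least $\frac12\widetilde v^\top G\widetilde v-\xi_n^\top\widetilde v-Y_n\sum_j\lambda_j-o_p(1)$. For fixed $s>0$, the point $v'=G^{-1}\xi_n$, $b_j'=\frac12(B_jv')^2-Y_n+s$ is feasible with probability tending to one. Comparing the two objectives gives
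\[
\tfrac12(\widetilde v-v')^\top G(\widetilde v-v')\le s\sum_j\lambda_j+o_p(1).
\]
As $s$ is arbitrary, $\widetilde v=G^{-1}\xi_n+o_p(1)$. \qed

\section{Proof of Theorem \ref{th:ex}}\label{s3}
Let $S_{\rm cen}$ be the censoring survival function. Let $\mu$ be the measure $S_{\rm cen}\,dt\,dw$ on events and $f_{\rm cen}\,dt\,dw$ on censored observations. The model density $f_\eta$ equals $\pi h_\eta\exp(-H_\eta)$ and $1-\pi+\pi\exp(-H_\eta)$ respectively, and $\int f_\eta d\mu=1$ for every $\eta$. In the uniform norm, this density is a smooth function of the baseline hazard, $\alpha$ and $\gamma$. Write $f^\sigma$ for the true density, and $f'[\varphi]$ for the derivative at $\eta_0$ in the baseline direction $\varphi$.

For $\eta$ near $\eta_0$ the baseline is strongly convex, with minimizer $t_\eta$. Locally $\mathcal F=\{\eta:h_\eta(t_\eta,\mathbf 1)\ge0\}$. The function defining this set is concave, with gradient $a(\eta)=(\psi(t_\eta),\mathbf 1,0)$. For feasible $\eta$ near $\eta_0$,
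\begin{equation}\label{lower}
h_\eta(t,w)\ge c\Big\{(t-t_\eta)^2+\sum_l(1-w_l)\Big\}.
\end{equation}
So the functions $1/h_\eta$ are bounded in $L^{5/4}$ and uniformly integrable.

\paragraph{Identifiability and information.} The density determines $\pi\{1-\exp(-H_\eta)\}$. For fixed $t>0$ this is a constant minus a multiple of $\exp(-tw^\top\alpha)$. Since $\alpha_0\ne0$, linear independence of exponentials shows that $f_\eta=f_{\eta_0}$ implies $\eta=\eta_0$.

The population hazard is $h_\eta/\{1+\exp(H_\eta-\gamma)\}$. Let $m(t,w)$ be the gradient of its logarithm at $\eta_0$. The score is the integral of $m$ against the counting process martingale, so the Fisher information is
\[
\mathcal I=\iint mm^\top\,\pi_0h_{\eta_0}\exp(-H_{\eta_0})\,S_{\rm cen}\,dt\,dw,
\]
which is finite by (\ref{lower}). For a direction $\Delta$ with $\gamma$-component $\Delta_\gamma$,
\[
m^\top\Delta=\frac{h_\Delta}{h_{\eta_0}}+\frac{\Delta_\gamma-H_\Delta}{1+\exp(\gamma_0-H_{\eta_0})}.
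\]
Call the product of an open knot interval and $(0,1)^d$ a block. On a block, $m^\top\Delta$ is analytic and all the functions $h$ and $H$ are polynomials. As $\exp(-H_{\eta_0})$ is not rational,
\begin{equation}\label{block}
m^\top\Delta\equiv0\text{ on a block}\quad\Longrightarrow\quad h_\Delta\equiv0\text{ and }H_\Delta\equiv\Delta_\gamma\text{ on that block}.
\end{equation}
Applied to all blocks, this shows that $\mathcal I$ is positive definite.

\paragraph{Assumption A1.} Take a smooth $\varphi$ with $|\varphi|\le1$, $\varphi(\frac12)=1$ and $\varphi(t)=-1$ for $|t-\frac12|\ge\iota$. The number $\iota>0$ is fixed below. For small $\sigma$ the true hazard is strictly positive. Let $\eta_\sigma$ maximize $L_\sigma(\eta)=\int f^\sigma\log f_\eta\,d\mu$ over $\mathcal F$. The Kullback--Leibler divergence from $f^\sigma$ to $f_{\eta_\sigma}$ is at most $\int(f^\sigma-f_{\eta_0})^2/f_{\eta_0}\,d\mu=O(\sigma^2)$. Pinsker's inequality, compactness and identifiability give $\eta_\sigma\to\eta_0$ as $\sigma\to0$.

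Separate from $L_\sigma$ the concave term $\int f^\sigma\delta1(h_{\eta_0}\le s)\log h_\eta\,d\mu$. The Hessian of the rest is continuous in $(\sigma,\eta)$ near $(0,\eta_0)$, and its value there tends to $-\mathcal I$ as $s\downarrow0$. Fixing a small $s$ shows that $L_\sigma$ is strictly concave on a fixed neighbourhood of $\eta_0$ in $\mathcal F$ for small $\sigma$. So $\eta_\sigma$ is unique, and A1 holds with $\eta^*=\eta_\sigma$.

\paragraph{Assumptions A2 and A3.} The expected score at $\eta_\sigma$ is finite by (\ref{lower}). By monotone convergence it gives the derivatives of $L_\sigma$ in feasible directions. It therefore equals $-\lambda a(\eta_\sigma)$ for some $\lambda\ge0$, and $\lambda>0$ implies $h_{\eta_\sigma}(t_{\eta_\sigma},\mathbf 1)=0$.

Define
\[
\Delta[\varphi]=\mathcal I^{-1}\int\nabla\log f_{\eta_0}\,f'[\varphi]\,d\mu.
\]
Constants are splines, so $\Delta[-1]$ is the direction that lowers the baseline by one, and $a(\eta_0)^\top\Delta[-1]=-1$. As $\iota\to0$, $f'[\varphi]\to f'[-1]$ boundedly and almost everywhere. We fix $\iota$ so small that $a(\eta_0)^\top\Delta[\varphi]<0$.

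Suppose $\lambda=0$ along a sequence $\sigma\to0$, and put $\Delta_\sigma=\eta_\sigma-\eta_0$. Then $\int\nabla\log f_{\eta_\sigma}\,(f^\sigma-f_{\eta_\sigma})\,d\mu=0$. The scores converge in $L^1(\mu)$ by uniform integrability, and uniformly
\[
f^\sigma-f_{\eta_\sigma}=\sigma f'[\varphi]-\nabla f_{\eta_0}^\top\Delta_\sigma+o(\sigma+|\Delta_\sigma|).
\]
It follows that $\Delta_\sigma/\sigma\to\Delta[\varphi]$. But feasibility requires $a(\eta_0)^\top\Delta_\sigma\ge0$, a contradiction. Hence $\lambda>0$ for all small $\sigma$.

There is now exactly one contact point, and $(\tilde t,w)$ has a continuous positive density on the cube. So we are in Design I with $r=1$. Choose the matrices $U_\sigma$ to converge to a basis $U_0$ of $a(\eta_0)^\perp$. By (\ref{lower}), $|U_\sigma^\top a|^2\le|a-a(\eta_\sigma)|^2\le\text{const}\cdot h_{\eta_\sigma}$. Uniform integrability then gives $A\to U_0^\top\mathcal IU_0$, which is positive definite. This proves A3.

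\paragraph{Condition (\ref{nondeg}).} Let $e$ select a component of $\alpha$. Put $\dot a=(\psi'(\frac12),0,0)$ and $W=U_0(U_0^\top\mathcal IU_0)^{-1}U_0^\top$. By the convergence just shown, (\ref{nondeg}) holds for small $\sigma$ if $\dot a^\top We\ne0$. This is an open condition on $f_{\rm cen}$.

Suppose it failed throughout a neighbourhood of some $f_{\rm cen}$. Perturb $S_{\rm cen}$ by a small multiple of any smooth function with compact support in the open cube, and differentiate. Since $dW=-W(d\mathcal I)W$, we obtain
\[
(m^\top W\dot a)(m^\top We)\equiv0.
\]
Now $e$ is not a multiple of $a(\eta_0)$, so $e^\top We>0$ and $We$ has a non-zero $\alpha$-part. By (\ref{block}) and analyticity, $m^\top We\ne0$ almost everywhere. Hence $m^\top W\dot a\equiv0$, which forces $W\dot a=0$ and $U_0^\top\dot a=0$. This is false: the direction $\Delta$ that adds $t-\frac12$ to the baseline is orthogonal to $a(\eta_0)$ and has $\dot a^\top\Delta=1$.

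The condition therefore holds on an open dense set. Intersecting the $d$ such sets completes the proof. \qed

\begin{thebibliography}{99}
\bibitem[Aalen(1989)]{Aalen} Aalen, O. O. (1989). A linear regression model for the analysis of life times. \emph{Statistics in Medicine} 8, 907--925.
\bibitem[Calafiore(2026)]{Cal} Calafiore, G. C. (2026). Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.
\bibitem[Calafiore and Campi(2005)]{CC} Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. \emph{Mathematical Programming} 102, 25--46.
\bibitem[Calka et~al.(2013)]{CSY} Calka, P., Schreiber, T. and Yukich, J. E. (2013). Brownian limits, local limits and variance asymptotics for convex hulls in the ball. \emph{Annals of Probability} 41, 50--108.
\bibitem[Campi and Garatti(2008)]{CG} Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM Journal on Optimization} 19, 1211--1230.
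\bibitem[Colesanti and Hug(2000)]{CH} Colesanti, A. and Hug, D. (2000). Steiner type formulae and weighted measures of singularities for semi-convex functions. \emph{Transactions of the American Mathematical Society} 352, 3239--3263.
\bibitem[Geyer(1994)]{Geyer} Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. \emph{Annals of Statistics} 22, 1993--2010.
\bibitem[Knight(2001)]{Knight} Knight, K. (2001). Limiting distributions of linear programming estimators. \emph{Extremes} 4, 87--103.
\bibitem[Kuchibhotla et~al.(2024)]{HulC} Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{Journal of the Royal Statistical Society B} 86, 586--622.
\bibitem[Last and Penrose(2017)]{LP} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem[Lee et~al.(2026)]{Lee} Lee, J., Bhattacharya, A. and Subba Rao, S. (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.
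\bibitem[Li and Ma(2019)]{LiMa19} Li, J. and Ma, J. (2019). Maximum penalized likelihood estimation of additive hazards models with partly interval censoring. \emph{Computational Statistics and Data Analysis} 137, 170--180.
\bibitem[Li and Ma(2024)]{LiMa24} Li, J. and Ma, J. (2024). Mixture cure semiparametric additive hazard models under partly interval censoring -- a penalized likelihood approach. arXiv:2401.01234.
\bibitem[Lin and Ying(1994)]{LinYing} Lin, D. Y. and Ying, Z. (1994). Semiparametric analysis of the additive risk model. \emph{Biometrika} 81, 61--71.
\bibitem[Lu et~al.(2020)]{Lu} Lu, C., Goeman, J. and Putter, H. (2020). Maximum likelihood estimation in the additive hazards model. arXiv:2004.06156.
\bibitem[Ma et~al.(2019)]{Ma21} Ma, J., Couturier, D.-L., Heritier, S. and Marschner, I. (2019). Proportional hazards model with partly interval censoring and its penalized likelihood estimation. arXiv:1904.06789.
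\bibitem[Moore et~al.(2008)]{Moore} Moore, T. J., Sadler, B. M. and Kozick, R. J. (2008). Maximum-likelihood estimation, the Cram\'er--Rao bound, and the method of scoring with parameter constraints. \emph{IEEE Transactions on Signal Processing} 56, 895--908.
\bibitem[Schreiber and Yukich(2008)]{SY} Schreiber, T. and Yukich, J. E. (2008). Variance asymptotics and central limit theorems for generalized growth processes with applications to convex hulls and maximal points. \emph{Annals of Probability} 36, 363--396.
\bibitem[Shapiro(1989)]{Shapiro} Shapiro, A. (1989). Asymptotic properties of statistical estimators in stochastic programming. \emph{Annals of Statistics} 17, 841--858.
\bibitem[Still(2001)]{Still} Still, G. (2001). Discretization in semi-infinite programming: the rate of convergence. \emph{Mathematical Programming} 91, 53--69.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
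\end{thebibliography}
\end{document}
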